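# How Much Smoothing Bias Can an Encoder Cancel? Sharp Rates for General Coded Computing with Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** General coded computing (GCC) resists adversarial workers without identifying them, by decoding with a smoothing spline. Smoothing dilutes the corrupted outputs but biases the honest ones. With $q$ adversaries among $N$ workers, balancing these effects gives the best known mean squared error for this decoder, $\mathcal O((q/N)^{6/5})$. We ask how much of the bias can be cancelled in advance by an encoder that does not know the function being computed.

For a fixed batch, all of it can be cancelled, apart from a discretization error. One smooth encoder and one smoothing parameter, both independent of $N$ and $q$, attain error $\Theta((q/N)^2)$, matching the known lower bound. For dense batches, cancellation meets an order barrier. An encoder can raise the approximation order of the cubic smoothing spline from four to six, and no encoder can raise it further. For a penalty on the $p$th derivative, the exact barrier is $4\lfloor p/2\rfloor+2$. This determines the optimal error exponent of spline-decoded GCC on fine grids, for every dimension, integer smoothness and penalty order.

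## I. Introduction

In a distributed computing system, a master node obtains the values of a function on a batch of inputs with the help of workers, some of which may return false results. Coded computing protects the master by sending the workers redundant, coded inputs.

Lagrange coded computing gives exact recovery for polynomials [1], and Berrut coding gives approximate recovery for more general functions [2]. Their adversarial versions locate the corrupted outputs before reconstructing [1], [3], [4]. General coded computing instead treats the encoder and decoder as curves fitted to data [5].

Moradi, Akbarinodehi and Maddah-Ali [6] showed that GCC needs no error location when the corrupted outputs are bounded. For a fixed batch, their cubic smoothing-spline decoder has error $\mathcal O((q/N)^{6/5})$ once its smoothing parameter is tuned to $q/N$. They also proved that no encoder brings this decoder below order $(q/N)^2$. For regression without an encoder, they obtained the exponents $4/3$ in mean square and $6/5$ in supremum norm [7]. Reordering the batch improves the encoder in the straggler setting [8].

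In these works the encoder is kept smooth so that the decoder's bias is small. We use it to *cancel* the bias. This is conceivable because the weights of a cubic smoothing spline take both signs. The difficulty is that the encoder acts before an unknown nonlinear function. It can choose where that function is evaluated, but it cannot negate or rescale the values.

Our contributions are as follows.

1. **Exact Cancellation:** For every batch we construct an encoder under which the continuous smoothing spline returns the desired values exactly. This closes the gap between the exponents $6/5$ and $2$ in [6], and removes the need to know $q$.

2. **Two Extra Orders:** When many inputs share one bandwidth of the decoder, an encoder raises the approximation order from $2p$ to $2p+2$ for every even $p$.

3. **An Order Barrier:** No encoder exceeds order $2p+2$ for even $p$, or order $2p$ for odd $p$. The effect of higher-order penalties was left open in [6]. In particular, passing from cubic to quintic splines gains nothing on fine grids.

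4. **Sharp Rates:** We determine, up to constants, the largest bandwidth compatible with a given accuracy on a grid, and deduce the optimal adversarial error.

Several ideas have precedents. Reducing the bias of a fixed smoother by altering its data is called data sharpening [9]. There, observed locations and responses are adjusted after sampling, whereas our encoder only chooses the queries. Steering a linear system to rest by timing its input goes back to posicast control and input shaping [10], [11]. The barrier uses nonnegative test polynomials as in Korovkin's order-two barrier for positive operators [12], which corresponds to $p=1$. It also uses a sign argument from the theory of generalized convexity [13].

Section II states the problem and Section III collects background. Section IV presents the results and Section V proves them. The lemmas are proved in the Appendix.

### A. Notation

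We write $[n]=\{1,\dots,n\}$, $\Omega=[0,1]$, and $\operatorname{Var}_I$ for total variation on $I$. Positive constants $c,C$ may change between occurrences. Unless stated otherwise, they and the constants in $\mathcal O$ and $\asymp$ depend only on the integers $d,s,p\ge1$ introduced next.

## II. Problem Formulation

The master holds $\mathbf x_1,\dots,\mathbf x_K\in\mathbb R^d$. The computing function belongs to the class $\mathcal F_s$ of $C^s$ functions $f:\mathbb R^d\to\mathbb R$ whose partial derivatives of orders $0,\dots,s$ are bounded by $1$. Up to scaling, $\mathcal F_2$ is the class of [6]. Vector outputs are handled one coordinate at a time.

There are $N\ge p+1$ workers, with decoder design points $\beta_j=(j-1)/(N-1)$. At most $q$ of them are adversarial, where $1\le q\le N$. Put $\mu=q/N$.

1. *Encoding:* The master chooses an encoder $u\in H^2(\Omega;\mathbb R^d)$ and distinct design points $\alpha_1,\dots,\alpha_K\in\Omega$. Worker $j$ receives $u(\beta_j)$.

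2. *Computation:* An honest worker returns $y_j=f(u(\beta_j))$. An adversarial worker returns any $y_j\in[-1,1]$. The adversary knows $f$, the batch and the scheme.

3. *Decoding:* The master estimates $f(\mathbf x_k)$ by $Sy(\alpha_k)$, where
$$
Sy=\operatorname*{arg\,min}_{v\in H^p(\Omega)}\ \frac1N\sum_{j=1}^N\big(v(\beta_j)-y_j\big)^2+\lambda\int_\Omega (v^{(p)})^2 .\tag{1}
$$

The decoder of [6] is the case $p=2$. We write $\lambda=h^{2p}$, call $h>0$ the *bandwidth*, and put $H=\min\{1,\max\{h,1/N\}\}$. We write $S[g]$ for $Sy$ when $y_j=g(\beta_j)$.

A *scheme* is a choice of $u$, $(\alpha_k)$ and $h$ that does not depend on $f$. Any list of coded inputs is admissible, since some smooth curve passes through it. The *risk* $\mathcal R$ and the *clean error* $\mathcal E$ are defined by
$$
\mathcal R=\sup_{f\in\mathcal F_s}\ \sup_{\text{attacks}}\ \frac1K\sum_k\big(Sy(\alpha_k)-f(\mathbf x_k)\big)^2,
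\qquad
\mathcal E^2=\sup_{f\in\mathcal F_s}\frac1K\sum_k\big(S[f\circ u](\alpha_k)-f(\mathbf x_k)\big)^2 .
$$
Clearly $\mathcal R\ge\mathcal E^2$. Our object is $J=\inf\mathcal R$, taken over all schemes.

## III. Preliminaries

### A. Smoothing Splines

Let $m_N=\frac1N\sum_j\delta_{\beta_j}$, and equip $H^p(\Omega)$ with the inner product
$$
a(v,w)=\int vw\,dm_N+\lambda\int v^{(p)}w^{(p)} .
$$
The minimizer in (1) is characterized by
$$
a(Sy,w)=\frac1N\sum_jy_jw(\beta_j)\qquad\text{for all }w\in H^p(\Omega).\tag{2}
$$
Let $\kappa_t$ be the reproducing kernel, so that $a(v,\kappa_t)=v(t)$. Then $Sy=\sum_jy_jw_j$ with $w_j(t)=\kappa_t(\beta_j)/N$. Constants are reproduced, so $\sum_jw_j=1$.

The measure $m_N$ differs from Lebesgue measure by at most $2/N$ on every interval. Integration by parts therefore gives, for any interval $I\subset\Omega$,
$$
\Big|\int_Ig\,dm_N-\int_Ig\,dt\Big|\le\frac CN\big(\sup_I|g|+\operatorname{Var}_Ig\big).\tag{3}
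$$

### B. Divided Differences

Let $t_0<\dots<t_{2p}$ and $\ell=t_{2p}-t_0$. If the distribution $z^{(2p)}$ is a finite measure, the Peano formula [14] states that
$$
\sum_{i=0}^{2p}\frac{(-1)^iz(t_i)}{\prod_{j\ne i}|t_i-t_j|}=\frac1{(2p)!}\int \mathcal B\,z^{(2p)} .\tag{4}
$$
Here the B-spline $\mathcal B$ is continuous, vanishes outside $(t_0,t_{2p})$, and satisfies $0\le\mathcal B\le 2p/\ell$.

### C. Positive Spanning

A family of vectors *positively spans* a finite-dimensional space if every vector is a nonnegative combination of its members. This holds exactly when every nonzero linear functional takes both signs on the family, and a finite subfamily then suffices. A finite family positively spans exactly when it spans and has a linear relation with all coefficients strictly positive. The property survives small perturbations and the addition of further vectors.

## IV. Bias Cancellation in Adversarial GCC

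### A. Code Design

#### 1) Fixed batches

Let $K\ge2$, and let $\alpha_1<\dots<\alpha_K$ be any prescribed design points. Put $\Delta=\min_k(\alpha_{k+1}-\alpha_k)$ and $D=\max_k\|\mathbf x_{k+1}-\mathbf x_k\|_2$.

**Theorem 1 (Exact cancellation).** *Let $p$ be even. There are a bandwidth $h\asymp\Delta$ and a $C^\infty$ encoder with $u(\alpha_k)=\mathbf x_k$, both independent of $N$, $q$ and $f$, with the following properties.*

*(a) For every $f\in\mathcal F_1$, the minimizer $v$ of $\int_\Omega(v-f\circ u)^2+\lambda\int_\Omega(v^{(p)})^2$ satisfies $v(\alpha_k)=f(\mathbf x_k)$ for all $k$.*

*(b) For all $N\ge1/h$ and all $q$,*
$$
\mathcal R\le \frac C{\Delta^2}\Big(\frac{\mu^2}{K}+\frac{D^2}{N^2}\Big).
$$

*Conversely, every scheme has $\mathcal R\ge c\mu^2$. Hence $J=\Theta((q/N)^2)$ for every fixed batch.*

**Remark 1 (Shape of the encoder).** The encoder rests at $\mathbf x_k$, runs back and forth a fixed number of times along the segment to $\mathbf x_{k+1}$, and then rests there. The passes are timed so that the spline weights collected by each intermediate point cancel.

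**Remark 2 (A new encoder is needed).** Fix the batch and let $s=2$. Take a fixed $C^1$ encoder whose velocity is nonzero whenever it passes through $\mathbf x_1$. Then $\mathcal R\ge c\mu^{4/3}$ for every $\lambda$, with constants depending on the encoder and the batch.

To see this, take a bump $0\le\chi\le1$ of radius $r=\mu^{1/3}$ with $\chi(\mathbf x_1)=1$. Its support contains at most $CrN$ coded inputs. If $S[\chi\circ u](\alpha_1)\le1/2$, then $f=cr^2\chi$ is decoded with error at least $cr^2/2$. Otherwise take $f=0$, and let $q$ randomly chosen workers in the support (or all of them, if there are fewer) return the value of $\chi$. The mean error at $\alpha_1$ is then at least $c\mu/r=cr^2$.

#### 2) Dense batches

Theorem 1 spends several bandwidths on each input. For a large batch this forces $h$ to be small, which helps the adversary, so nearby inputs should share a bandwidth. We study this on the grid
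$$
\{\mathbf x_k\}=\{1/n,2/n,\dots,1\}^d,\qquad K=n^d .
$$
Define
$$
\nu=4\lfloor p/2\rfloor+2,\qquad \sigma=\min\{s,\nu\},\qquad
\Phi(\varepsilon)=\Big(\varepsilon+\frac1n\Big)^{d-1}\Big(\varepsilon^{1/\sigma}+\frac1n\Big).
$$

**Theorem 2 (Achievable bandwidth).** *Let $0<\varepsilon\le1$. If $p$ is odd, assume also that $\varepsilon^{1/\sigma}\ge1/n$. There is $h\asymp\Phi(\varepsilon)$ such that, whenever $N\ge1/h$, some scheme for the grid with bandwidth $h$ satisfies*
$$
\mathcal E\le C\Big(\varepsilon+\frac1{N(\varepsilon+1/n)^{d-1}}\Big),\qquad
\mathcal R\le2\mathcal E^2+C\min\Big\{\frac{\mu^2}h,\mu\Big\}.
$$

**Remark 3 (Beyond saturation).** The cubic smoothing spline behaves like a fourth-order kernel smoother [15], whose bias saturates at $h^4$. For $p=2$, $d=1$ and $s\ge6$, Theorem 2 gives clean error $\mathcal O(h^6+1/N)$ with the same decoder, however fine the grid.

### B. Computational Complexity and Comparison

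The decoder is unchanged, and still requires one banded linear solve. In Theorem 1 each coded input is a convex combination of two consecutive inputs. In Theorem 2 the coded inputs come from shifted and scaled copies of fixed profiles. Counting a profile evaluation as one operation, the master's cost remains $\mathcal O((N+K)d)$.

All our optimality statements concern the decoder (1). Other decoders can do as well or better. For a fixed batch, replication with averaging also has risk of order $\mu^2$, and replication with a median is exact once $N\ge K(2q+1)$.

### C. Impossibility Result for Arbitrary Encoders

**Theorem 3 (Order barrier).** *Let $0<\varepsilon\le1$. Every scheme for the grid with $h\ge1/N$ and $\mathcal E\le\varepsilon$ satisfies $H\le C\Phi(\varepsilon)$.*

The theorem assumes nothing about the size or regularity of the encoder, or about the placement of the $\alpha_k$. For $d=1$ and $KH\ge C$, it says that $\mathcal E\ge cH^{\sigma}$. Smoothness beyond order $\nu$ is therefore useless to the decoder.

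**Corollary 1 (Sharp adversarial rates).** *Consider the grid.*

*(a) Let $d=1$. For even $p$ and all $K,N,q$,*
$$
J\asymp\min\big\{K\mu^2,\ \mu^{4\sigma/(2\sigma+1)}\big\}.
$$
*For odd $p$ the same holds whenever $K\ge\mu^{-2/(2\sigma+1)}$.*

*(b) Let $d\ge2$, $n\ge1/\mu$ and $N\ge\mu^{-d}$. Then $J\asymp\mu^{4\sigma/(3\sigma+1)}$ if $d=2$, and $J\asymp\mu$ if $d\ge3$.*

For the cubic decoder, the exact exponents of $q/N$ are as follows.

| Batch | $s=2$ | $s\ge6$ |
|---|---|---|
| Any fixed batch | $2$ | $2$ |
| Fine grid, $d=1$ | $8/5$ | $24/13$ |
| Fine grid, $d=2$ | $8/7$ | $24/19$ |
| Fine grid, $d\ge3$ | $1$ | $1$ |

The exponent $6/5$ of [6] is to be compared with the first row, since its constant depends on the batch.

## V. Proofs of the Main Results

Three lemmas describe the decoder. Bounds like the first are known in the equivalent-kernel literature [16]. We prove a version valid for every $\lambda>0$.

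**Lemma 1 (Localization).** *We have $|w_j(t)|\le C(NH)^{-1}e^{-c|t-\beta_j|/H}$. If $h\ge1/N$, then every interval $I\subset\Omega$ of length at most $H$ satisfies*
$$
\sup_I|\kappa_t|+\operatorname{Var}_I\kappa_t\le CH^{-1}e^{-c\operatorname{dist}(t,I)/H}.
$$

**Lemma 2 (Effect of the adversary).** *Every scheme satisfies $c\min\{\mu^2/H,\mu\}\le\mathcal R\le C$. If each interval of length $H$ contains at most $M$ of the $\alpha_k$, then*
$$
\mathcal R\le2\mathcal E^2+\frac{CM}{KH}\min\{\mu^2/H,\mu\}.
$$

**Lemma 3 (Discretization).** *Let $1/N\le h\le1$, let $y\in\mathbb R^N$, and let $v\in W^{2p,\infty}(\Omega)$ be constant near both endpoints. Suppose that every interval $I\subset\Omega$ of length at most $h$ satisfies*
$$
\Big|\frac1N\sum_{\beta_j\in I}\big(y_j-v(\beta_j)\big)-(-1)^p\lambda\int_Iv^{(2p)}\Big|\le\eta h .
$$
*Then $\|Sy-v\|_\infty\le C\eta$.*

### A. Proof of Theorem 1

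For even $p$, write $\Lambda V=V+V^{(2p)}$. The key is a single path that moves this system from one rest state to another, whatever nonlinearity is applied to the path.

**Lemma 4 (Exact transition).** *Let $p$ be even. There are $L\ge1$ and a $C^\infty$ function $\varphi:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,-L]$ and to $1$ on $[L,\infty)$, with the following property. For every Lipschitz $g:[0,1]\to\mathbb R$, there is a function $V$ such that*
$$
\Lambda V=g\circ\varphi,\qquad V=g(0)\text{ on }(-\infty,-L],\qquad V=g(1)\text{ on }[L,\infty).
$$
*Moreover, $\sup|V^{(2p)}|+\operatorname{Var}V^{(2p)}\le C\operatorname{Lip}(g)$.*

Set $h=\Delta/(4L)$, and let $\bar\alpha_k$ be the midpoint of $[\alpha_k,\alpha_{k+1}]$. On that interval define
$$
u(t)=\mathbf x_k+\varphi\Big(\frac{t-\bar\alpha_k}h\Big)(\mathbf x_{k+1}-\mathbf x_k),\qquad
v(t)=V_k\Big(\frac{t-\bar\alpha_k}h\Big),\tag{5}
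$$
where $V_k$ is given by Lemma 4 for $g(z)=f(\mathbf x_k+z(\mathbf x_{k+1}-\mathbf x_k))$. Extend $u$ and $v$ by constants outside $[\alpha_1,\alpha_K]$.

Near $\alpha_k$ we have $u=\mathbf x_k$ and $v=f(\mathbf x_k)$, so the pieces join smoothly. The function $v$ satisfies $v+\lambda v^{(2p)}=f\circ u$ and is constant near $0$ and $1$. It thus satisfies the Euler–Lagrange equation and natural boundary conditions of the strictly convex problem in (a). This proves (a).

For honest outputs, $y_j-v(\beta_j)=\lambda v^{(2p)}(\beta_j)$. By (3) and Lemma 4, Lemma 3 applies with $\eta=CD/(Nh)$. Hence $\mathcal E\le CD/(Nh)$, and Lemma 2 with $M=1$ gives (b). The converse follows from Lemma 2 because $H\le1$. ∎

### B. Proof of Theorem 2

Put $\rho=\varepsilon^{1/\sigma}$, $r=\rho+1/n$ and $\delta=\varepsilon+1/n$, so that $\Phi(\varepsilon)=r\delta^{d-1}$. The constructions below may give several inputs the same design point. Since $\mathcal E$ is continuous in the design points, an arbitrarily small perturbation breaks such ties.

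#### 1) Even $p$

The next lemma makes the spline perform Lagrange interpolation of degree $2p+1$ on a short interval, using only nonnegative proportions of workers.

**Lemma 5 (Read-out profile).** *Let $p$ be even. After enlarging $L$, there exist the following:*

- *distinct nodes $z_0=0,z_1,\dots,z_{2p+1}$, with Lagrange basis polynomials $\ell_0,\dots,\ell_{2p+1}$;*
- *an increasing bijection $\xi:[0,\tau]\to[0,c_0]$, with $0<\tau\le1$ and $c_0>0$;*
- *functions $a_1,\dots,a_{2p+1}\in W^{2p,\infty}(\mathbb R)$ supported in $[-L,L]$.*

*They satisfy $a_i=\ell_i\circ\xi$ on $[0,\tau]$. The functions $\pi_i=\Lambda a_i$ are nonnegative, have bounded variation, and have sum at most $1$.*

Split the grid into boxes with $\lceil\rho n\rceil$ consecutive values of the first coordinate and $\lceil\varepsilon n\rceil$ consecutive values of each other coordinate. The last box in each direction may be smaller. There are $B\asymp1/\Phi(\varepsilon)$ boxes, each holding at most $K\Phi(\varepsilon)$ inputs. List them in snake order, so that their lowest corners satisfy $\|\mathbf o_{b+1}-\mathbf o_b\|_2\le r$.

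Let $h=1/(6LB)$ and $t_b=(b-\frac12)/B$. We use disjoint zones of half-width $Lh$: a transition zone centered at $b/B$ for each $b<B$, and a read-out zone centered at each $t_b$. In a transition zone, define $u$ and $v$ as in (5), moving from $\mathbf o_b$ to $\mathbf o_{b+1}$. Between zones, $u$ rests at the current corner and $v=f\circ u$.

In the $b$th read-out zone, each worker receives one of the points $\mathbf o_b+(\rho z_i/c_0)\mathbf e_1$, where $\mathbf e_1$ is the first coordinate vector. We want worker $j$ to receive point $i$ in proportion $\pi_i((\beta_j-t_b)/h)$, where $\pi_0=1-\sum_{i\ge1}\pi_i$.

We round these proportions greedily. Keep a balance for each $i$, initially zero. For each worker in turn, add its proportions to the balances, give it a point with the largest balance, and subtract $1$ from that balance. After each step the balances exceed $-1$ and sum to zero, so they stay bounded. On every subinterval, the number of workers receiving point $i$ is therefore within $C$ of the sum of their proportions.

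Let $F_i=f(\mathbf o_b+(\rho z_i/c_0)\mathbf e_1)-f(\mathbf o_b)=\mathcal O(\rho)$. In this zone put
$$
v(t)=f(\mathbf o_b)+\sum_{i\ge1}a_i\Big(\frac{t-t_b}h\Big)F_i,
\quad\text{so that}\quad
v+\lambda v^{(2p)}=f(\mathbf o_b)+\sum_{i\ge1}\pi_i\Big(\frac{t-t_b}h\Big)F_i .
$$
In both kinds of zone, $\lambda v^{(2p)}$ has supremum and variation $\mathcal O(r)$. By the rounding bound and (3), Lemma 3 applies with $\eta=Cr/(Nh)\le C/(N\delta^{d-1})$.

An input $\mathbf x_k$ in box $b$ lies within $C\varepsilon$ of $\mathbf o_b+\vartheta\rho\mathbf e_1$ for some $\vartheta\in[0,1]$. Set $\alpha_k=t_b+h\xi^{-1}(c_0\vartheta)$. Then $v(\alpha_k)$ is the Lagrange interpolant of $z\mapsto f(\mathbf o_b+(\rho z/c_0)\mathbf e_1)$, evaluated at $c_0\vartheta$. Interpolation is exact for polynomials of degree $\sigma-1\le2p+1$, so Taylor's theorem gives
$$
|v(\alpha_k)-f(\mathbf x_k)|\le C(\rho^\sigma+\varepsilon)\le C\varepsilon .
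$$
This proves the bound on $\mathcal E$. An interval of length $h$ contains design points of at most one box, so Lemma 2 applies with $M\le CKh$.

#### 2) Odd $p$

Here $\sigma\le2p$, and no cancellation is needed. Split the grid into $B\asymp\delta^{1-d}$ columns parallel to $\mathbf e_1$, with the same cross-sections as above. Choose a smooth path $U:[0,B]\to\mathbb R^d$ that is constant near both ends and has its first $2p$ derivatives bounded by $C$. On $[b-\frac23,b-\frac13]$, let it run at constant speed along an edge of column $b$, from first coordinate $0$ to first coordinate $1$.

Set $u(t)=U(Bt)$ and $h=\rho/B\asymp\Phi(\varepsilon)$. Let $\alpha_k$ be the time at which this run through the column of $\mathbf x_k$ matches its first coordinate. Then $\|u(\alpha_k)-\mathbf x_k\|_2\le C\varepsilon$, and again $M\le CKh$.

Let $f_\rho$ be the mollification of $f$ at scale $\rho$ by a smooth compactly supported kernel whose moments of orders $1,\dots,\sigma-1$ vanish. Then $|f-f_\rho|\le C\varepsilon$, and the derivatives of $f_\rho$ up to order $2p$ are $\mathcal O(\rho^{\sigma-2p})$. Thus $v=f_\rho\circ u$ satisfies
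$$
\lambda|v^{(2p)}|\le C(hB)^{2p}\rho^{\sigma-2p}=C\varepsilon .
$$
Lemma 3 with $\eta=C\varepsilon$ and Lemma 2 complete the proof. ∎

### C. Proof of Theorem 3

Whatever the encoder does, a nonnegative function produces nonnegative outputs. The spline of nonnegative data can be negative, but its oscillation is limited.

Call an index $i\in\{0,\dots,2p\}$ *low* if $i\equiv p\pmod 2$, and *high* otherwise. There are exactly $\nu/2$ low indices.

**Lemma 6 (Limited oscillation).** *Let $h\ge1/N$, and let $v=Sy$ with all $y_j\ge0$. Let $I\subset\Omega$ be an interval of length at most $h/8$.*

*(a) Let $t_0<\dots<t_{2p}$ lie in $I$, and let $\eta\ge0$. If $v(t_i)\le\eta$ at every low index, then $v(t_i)\le3\eta$ at some high index.*

*(b) For every $M>0$ there is a continuous function $\tilde v$ on $I$ with $\operatorname{Var}_I\tilde v\le CM$ that equals $v$ wherever $0\le v\le M$.*

Put $\delta=\varepsilon+1/n$ and $r=A(\varepsilon^{1/\sigma}+1/n)$, where $A\ge1$ is a large constant chosen below. If $r>1$, then $\Phi(\varepsilon)$ is bounded below and there is nothing to prove. Assume $r\le1$.

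Let $\mathcal T$ be the space of trigonometric polynomials on $\mathbb R^d$ of degree at most $\nu$ in each variable. Define
$$
E_k=\max\big\{|S[P\circ u](\alpha_k)-P(\mathbf x_k)|:\ P\in\mathcal T,\ |P|\le1\big\}.
$$
The space $\mathcal T$ has a finite basis in $\mathcal F_s$, so $\sum_kE_k^2\le CK\varepsilon^2$.

Partition $\Omega$ into $\lceil8/H\rceil$ *windows* of equal length. From each window, repeatedly remove a tuple of $2p+1$ design points whose inputs are pairwise at least $r$ apart in the maximum norm. When no such tuple remains, the window's remaining inputs lie in at most $2p$ cubes of radius $r$. Let $T$ be the total number of tuples removed.

#### 1) Few tuples are removed

Order each tuple by its design points, which marks its inputs as low or high. Suppose that a nonnegative function vanishes at the low inputs and is at least $\gamma$ at the high ones. Let $\eta$ be its largest decoding error on the tuple when all workers are honest. Lemma 6(a) gives $\gamma-\eta\le3\eta$, so
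$$
\eta\ge\gamma/4.\tag{6}
$$

If $\sigma=\nu$, apply (6) to
$$
P(\mathbf x)=\prod_{\text{low inputs }\mathbf z}\ \frac1d\sum_{l=1}^d\sin^2\frac{x_l-z_l}2 .
$$
This function belongs to $\mathcal T$ and satisfies $0\le P\le1$. It has $\nu/2$ factors, so it is at least $cr^\nu$ at the high inputs. Each tuple therefore contains an index with $E_k\ge cr^\nu$.

If $\sigma=s<\nu$, take a smooth bump $\chi\ge0$ that equals $1$ on $[-\frac18,\frac18]^d$ and is supported in $(-\frac14,\frac14)^d$. With independent fair bits $\zeta_{\mathbf z}\in\{0,1\}$, put
$$
f(\mathbf x)=cr^s\sum_{\mathbf z\in(r/4)\mathbb Z^d}\zeta_{\mathbf z}\,\chi\Big(\frac{\mathbf x-\mathbf z}r\Big)\in\mathcal F_s .
$$
The values of $f$ at the inputs of a tuple depend on disjoint sets of at most $2^d$ bits each. With probability bounded below, $f$ vanishes at the low inputs and is at least $cr^s$ at the high ones. We apply (6) on this event, sum the squared errors over the tuples, and take expectations.

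In both cases $Tr^{2\sigma}\le CK\varepsilon^2$, with $C$ independent of $A$. Since $r^\sigma\ge A^\sigma\varepsilon$, at most $K/4$ indices are removed when $A$ is large. By Markov's inequality, at most $K/4$ indices have $E_k>C_1\varepsilon$, for some $C_1$ independent of $A$. Call an index *regular* if it belongs to neither group. At least $K/2$ indices are regular.

#### 2) A window serves few inputs in each cube

Fix a window and one of its cubes, with center $\mathbf z$. We claim that at most $CKr\delta^{d-1}$ regular indices have their design point in this window and their input in this cube. From here on, constants may depend on $A$.

If $\sigma=1$, then $r=A\delta$, and counting grid points proves the claim. If $\sigma\ge2$, then $r^2\ge A^2\varepsilon$. Consider the nonnegative functions
$$
P_l^\pm(\mathbf x)=\big(\sin(x_l-z_l)\pm r\big)^2+r^2\in\mathcal T,\qquad l\in[d],
$$
which are bounded by $5$. At the inputs being counted they lie in $[r^2,5r^2]$. Their decoding errors there are at most $5C_1\varepsilon\le r^2$, for $A$ large. So $v_l^\pm=S[P_l^\pm\circ u]$ lies in $[0,6r^2]$ at the corresponding design points.

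Apply Lemma 6(b) with $M=6r^2$. The curve with coordinates $(\tilde v_l^+-\tilde v_l^-)/(4r)$ has length at most $Cr$ over the window. Since $P_l^+-P_l^-=4r\sin(x_l-z_l)$, it passes within $C\varepsilon$ of the point $(\sin(x_{k,l}-z_l))_{l\in[d]}$ for every counted $k$.

These points are $c/n$-separated, and they are covered by $Cr/\delta$ balls of radius $C\delta$. Their number is at most $C(r/\delta)(n\delta)^d=CKr\delta^{d-1}$, as claimed.

Summing over windows and cubes gives $K/2\le CK\Phi(\varepsilon)/H$. ∎

### D. Proof of Corollary 1

Let $\varepsilon_0$ equal $\mu^{2\sigma/(2\sigma+1)}$, $\mu^{2\sigma/(3\sigma+1)}$ or $\mu^{1/2}$, according as $d=1$, $d=2$ or $d\ge3$. In each case $\mu\le\varepsilon_0\le\mu^{1/2}$.

*Lower bounds.* If $\mathcal E>\varepsilon_0$, then $\mathcal R\ge\varepsilon_0^2$. If $h<1/N$, then $H\le\mu$, and Lemma 2 gives $\mathcal R\ge c\mu\ge c\varepsilon_0^2$. Otherwise Theorem 3 gives $H\le C\Phi(\varepsilon_0)$. By Lemma 2,
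$$
J\ge c\min\{\varepsilon_0^2,\ \mu^2/\Phi(\varepsilon_0)\}.
$$
The quantity $\mu^2/\Phi(\varepsilon_0)$ is of order $\min\{\varepsilon_0^2,K\mu^2\}$ for $d=1$. It is of order $\varepsilon_0^2$ for $d=2$, and at least $c\mu$ for $d\ge3$.

*Upper bounds.* Since $\mathcal R\le C$ always, we may assume that $\mu$ is small.

For $d=1$, apply Theorem 2 with $\varepsilon=\varepsilon_0$ if $K\ge\varepsilon_0^{-1/\sigma}$. Otherwise apply it with $\varepsilon=\mu$, which gives $h\asymp1/K$. In both cases $h\ge c\mu^{2/3}\ge1/N$ and $\mathcal E\le C\varepsilon$.

For $d\ge2$, apply it with $\varepsilon=\varepsilon_0\ge\mu^{2/3}$. Then $h\ge c\varepsilon_0^d\ge1/N$ and $\mathcal E\le C\varepsilon_0$.

Substituting these values in the bound on $\mathcal R$ gives the stated rates. ∎

## VI. Conclusion and Future Directions

For a fixed batch, the trade-off between smoothing bias and robustness can be removed by the encoder, and the cubic spline decoder then attains its lower bound. For dense batches the trade-off is real. The encoder gains exactly two orders for even penalties and none for odd ones.

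We have not optimized the constants or tested the encoders numerically. It remains open to find the fewest passes that allow an exact transition, to treat fixed batches for odd $p$, and to allow decoder design points that are not equidistant.

## Appendix: Proofs of the Lemmas

### A. Proof of Lemma 1

Put $\ell=\min\{1,8pH\}$. For an interval $I\subset\Omega$ of length $\ell$, with $I=\Omega$ if $\ell=1$, we have
$$
\sum_{i=0}^p\ell^{2i}\int_I(v^{(i)})^2\le C\Big(\int_Iv^2\,dm_N+\ell^{2p}\int_I(v^{(p)})^2\Big).\tag{7}
$$
For polynomials of degree less than $p$ this is an equivalence of norms. Its constant is uniform because $m_N(I)\asymp\ell$ and $I$ contains at least $p+1$ equally spaced points spanning a fixed fraction of it. The general case follows by subtracting a Taylor polynomial.

Let $a_I(v)$ be the part of $a(v,v)$ carried by $I$, and put $\theta=\min\{1,\lambda\ell^{-2p}\}$. By (7),
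$$
\big(\sup_I|v|+\operatorname{Var}_Iv\big)^2\le C\,a_I(v)/(\theta\ell).\tag{8}
$$

Take $v=\kappa_{t_0}$, where $t_0$ is arbitrary if $h\ge1/N$, and $t_0=\beta_j$ otherwise. Put $T(t)=a_{(t,1]}(v)$. We first show that
$$
\|v\|_\infty\le C/\ell,\qquad T(t_0)\le C\theta/\ell.\tag{9}
$$

If $h\ge1/N$, then $\theta\asymp1$. By (8), $a(v,v)=v(t_0)\le C(a(v,v)/\ell)^{1/2}$, so $a(v,v)\le C/\ell$. This gives (9), and also $\operatorname{Var}_Iv\le C/\ell$.

If $h<1/N$, then $v=Nw_j$, $\ell\asymp1/N$ and $\theta\asymp\lambda N^{2p}$. A bump of width $1/N$ interpolates the $j$th unit vector, so the objective (1) at $w_j$ is at most $C\lambda N^{2p-1}$. This bounds $T(t_0)$. It also gives $\int w_j^2\,dm_N\le C/N$ and $\int(w_j^{(p)})^2\le CN^{2p-1}$, so (7) yields $\|w_j\|_\infty\le C$.

If $\ell=1$ we are done. Otherwise $\lambda\le\ell^{2p}$, and we use a standard hole-filling argument. For $t_0\le t\le1-\ell$, let $\chi$ be a smooth cutoff at scale $\ell$, equal to $1$ on $[0,t]$ and to $0$ on $[t+\ell,1]$. The function $v$ minimizes $a(w,w)-2w(t_0)$. Comparing it with $\chi v$, and using (7) with the Leibniz rule, gives
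$$
T(t)\le a_{(t,t+\ell]}(\chi v)\le C\big(T(t)-T(t+\ell)\big).
$$
Thus $T$ decays geometrically in steps of length $\ell$. The same holds to the left of $t_0$. Both claims now follow from (8), (9) and the identity $Nw_j(t)=\kappa_t(\beta_j)=\kappa_{\beta_j}(t)$. ∎

### B. Proof of Lemma 2

Lemma 1 gives $\sum_j|w_j|\le C$, so $\mathcal R\le C$. An attack adds a vector $e$ with at most $q$ nonzero entries, each of size at most $2$. By Lemma 1,
$$
\max_k|Se(\alpha_k)|\le C\min\{\mu/H,1\},\qquad\sum_k|Se(\alpha_k)|\le CM\mu/H .
$$
Multiplying these estimates gives the upper bound.

For the lower bound, split $\Omega$ into $\lceil1/H\rceil$ equal cells. Select the $m=\max\{1,\lfloor\mu/H\rfloor\}$ cells containing the most design points. Together they contain at least $mHK/2$ of them.

Let $W$ be the set of workers within distance $CH$ of the selected cells, so that $|W|\le C'mHN$. For $C$ large, Lemma 1 and $\sum_jw_j=1$ give $\sum_{j\in W}w_j(\alpha_k)\ge1/2$ at each selected design point.

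Take $f=0$, and let a uniformly random subset of $W$ of size $\min\{q,|W|\}$ return $1$. Since $\mu\le2mH$, the mean output at each selected design point is at least $c\mu/(mH)$. Jensen's inequality gives $\mathcal R\ge c\mu^2/(mH)$. Finally, $mH\le\max\{H,\mu\}$. ∎

### C. Proof of Lemma 3

Let $F$ be the signed measure whose value on $I$ appears inside the absolute value in the hypothesis. By (2) and integration by parts, $a(Sy-v,w)=\int w\,dF$ for all $w$. Hence $(Sy-v)(t)=\int\kappa_t\,dF$.

Partition $\Omega$ into intervals $I$ of length between $h/2$ and $h$. On each of them, integration by parts gives
$$
\Big|\int_I\kappa_t\,dF\Big|\le\eta h\big(\sup_I|\kappa_t|+\operatorname{Var}_I\kappa_t\big).
$$
By Lemma 1, the sum of these bounds is at most $C\eta$. ∎

### D. Proof of Lemma 4

Since $p$ is even, no root of $\omega^{2p}=-1$ is real or purely imaginary. Let $\psi:\mathbb R\to\mathbb R^p$ list a real basis of the solutions of $\Lambda V=0$ that correspond to roots with positive real part. Then $\psi(t)=e^{t\mathbf A}\psi(0)$, where the eigenvalues of $\mathbf A$ are those roots. The coordinates of $\Psi(t)=(\psi(t),\psi(-t))$ form a basis of $\ker\Lambda$.

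Distinct conjugate pairs of roots have distinct real parts. As $t\to\infty$, a nonzero element of $\ker\Lambda$ therefore has a single leading term, a multiple of $e^{at}\cos(bt+\vartheta)$ with $b\ne0$. So it takes both signs on $(0,\infty)$. Consequently,
$$
\{\Psi(t):t>0\}\ \text{positively spans }\mathbb R^{2p}.\tag{10}
$$
In particular, there are $0<c_1<\dots<c_m$ such that the vectors $\psi(c_i)$ positively span $\mathbb R^p$.

*Step 1: one set of switching times.* For $t_1<\dots<t_{4m+1}$, define
$$
\Theta(\mathbf t)=\sum_j(-1)^{j+1}\Psi(t_j).
$$
We construct a zero of $\Theta$ at which the vectors $\Psi(t_j)$ positively span $\mathbb R^{2p}$.

For $\mathbf a\in\mathbb R^m$, let $\Gamma(\mathbf a)=\sum_i[\psi(c_i+a_i)-\psi(c_i-a_i)]$. Then $\Gamma(0)=0$. Its derivative at $0$ is $\mathbf a\mapsto2\mathbf A\sum_ia_i\psi(c_i)$, which is onto and has a strictly positive vector in its kernel. By the implicit function theorem, $\Gamma$ has arbitrarily small zeros with strictly positive entries. Fix such a zero $\mathbf a^\circ$, small enough that:

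- the intervals $[c_i-a_i^\circ,c_i+a_i^\circ]$ are disjoint;
- the derivative $\Gamma'(\mathbf a^\circ)$ is onto;
- the vectors $\psi(c_i+a_i^\circ)$ positively span $\mathbb R^p$.

For large $T$ and $\mathbf a$ near $\mathbf a^\circ$, take as times $0$ and the $4m$ numbers $\pm(T+c_i\pm a_i)$. By symmetry the two halves of $\Theta$ coincide. After multiplication by $e^{-T\mathbf A}$, each half equals $\Gamma(\mathbf a)$ plus a term that tends to zero in $C^1$ as $T\to\infty$. Because $\Gamma'(\mathbf a^\circ)$ is onto, $\Theta$ vanishes at some $\mathbf a=\mathbf a(T)$ tending to $\mathbf a^\circ$.

Apply the same invertible scaling to both halves of the vectors $\Psi(\pm(T+c_i+a_i))$. The results tend to $(\psi(c_i+a_i^\circ),0)$ and $(0,\psi(c_i+a_i^\circ))$, which positively span $\mathbb R^{2p}$. So any sufficiently large $T$ gives the required zero.

*Step 2: a family of switching times.* At this zero, choose $\gamma_j>0$ with $\sum_j\gamma_j\Psi(t_j)=0$. Since $\Psi'=\operatorname{diag}(\mathbf A,-\mathbf A)\Psi$, the derivative of $\Theta$ is onto and annihilates the vector $((-1)^{j+1}\gamma_j)_j$.

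The implicit function theorem gives a smooth arc in $\Theta^{-1}(0)$ tangent to this vector. Parametrize a short piece of it as $\mathbf t(z)$, $0\le z\le1$. Then $t_j'>0$ for odd $j$, $t_j'<0$ for even $j$, and the ranges of the $t_j$ are disjoint.

Define $\varphi_0(t_j(z))=z$, and extend $\varphi_0$ continuously by the constants $0$ and $1$. It passes alternately from $0$ to $1$ and back, ending at $1$. Let $\chi$ be a smooth increasing bijection of $[0,1]$ whose derivatives all vanish at both ends. Then $\varphi=\chi\circ\varphi_0$ is $C^\infty$. Choose $L\ge1$ so that all the passes lie in $(-L,L)$.

*Step 3: cancellation.* Let $y=g\circ\varphi$. Changing variables on each pass gives
$$
\int\Psi(t)\,y'(t)\,dt=\int_0^1(g\circ\chi)'(z)\,\Theta(\mathbf t(z))\,dz=0.\tag{11}
$$
Solve $\Lambda V=y$ forward in time, with $V=g(0)$ on $(-\infty,-L]$. By variation of constants,
$$
V'(t)=\int_{-L}^tG(t-t')\,y'(t')\,dt'
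$$
for a fixed $G\in\ker\Lambda$. Since $G(t-\cdot)\in\ker\Lambda$, equation (11) shows that $V'=0$ on $[L,\infty)$. The differential equation then forces $V=g(1)$ there.

Finally, $V^{(2p)}=y-V$ is supported in $[-L,L]$ and has Lipschitz constant at most $C\operatorname{Lip}(g)$. ∎

### E. Proof of Lemma 5

Choose distinct nonzero $z_1,\dots,z_{2p+1}$ that include both signs. Choose $\gamma_i>0$ with $\sum_i\gamma_iz_i^{2p+1}=0$. We seek a polynomial $Q(t)=\sum_{l=1}^{2p}Q_lt^l$ with $Q_1>0$ and
$$
(Q^j)^{(2p)}(0)=\sum_i\gamma_iz_i^j,\qquad j=1,\dots,2p+1.\tag{12}
$$
For $j=2p+1$ both sides vanish. For $j=2p$ the right side is positive, which determines $Q_1>0$. For $j<2p$, the coefficient of $t^{2p}$ in $Q^j$ is $jQ_1^{j-1}Q_{2p-j+1}$ plus a polynomial in coefficients of lower index. So the remaining equations can be solved successively.

For $i\ge1$, the polynomial $\ell_i$ has no constant term, and (12) gives $(\ell_i\circ Q)^{(2p)}(0)=\gamma_i$. Put $\xi(t)=Q(\eta t)$ for a small $\eta>0$. Then
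$$
\Lambda(\ell_i\circ\xi)(0)=\eta^{2p}\gamma_i>0 .
$$
On $[0,1]$, the function $\ell_i\circ\xi$ and its first $2p$ derivatives are $\mathcal O(\eta)$. Choose $\tau\in(0,1]$ so that $\xi'>0$ and $\Lambda(\ell_i\circ\xi)>0$ on $[0,\tau]$ for all $i\ge1$. Set $a_i=\ell_i\circ\xi$ there, and $c_0=\xi(\tau)$.

To the right of $\tau$, continue $a_i$ as the solution of $\Lambda a_i=\pi_i$, for a compactly supported $\pi_i\ge0$ to be chosen. By variation of constants, $a_i$ vanishes beyond the support of $\pi_i$ exactly when
$$
\int_\tau^\infty\Psi(t-\tau)\,\pi_i(t)\,dt
$$
equals a fixed linear function of $(a_i(\tau),\dots,a_i^{(2p-1)}(\tau))$. This target vector has size $\mathcal O(\eta)$.

By (10), the averages of $\Psi$ over finitely many fixed short intervals in $(0,\infty)$ positively span $\mathbb R^{2p}$. So a nonnegative step function $\pi_i=\mathcal O(\eta)$ meets the target, and its support has length independent of $\eta$.

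The operator $\Lambda$ is invariant under reflection, so the same argument extends $a_i$ to the left of $0$. For small $\eta$, we have $\sum_i\pi_i\le1$ everywhere. ∎

### F. Proof of Lemma 6

By (2), $(-1)^p\lambda v^{(2p)}+v\,m_N\ge0$ as a measure on the interior of $I$. Define
$$
g(t)=1-\frac{2(-1)^p}{\lambda(2p-1)!}\int_I(t-\beta)_+^{2p-1}\,dm_N(\beta).
$$
This function is monotone, and $(-1)^p\lambda g^{(2p)}=-2m_N$ inside $I$. Since $m_N(I)\le h/8+1/N\le9h/8$, we have $1/2\le g\le3/2$ on $I$. Hence, for every $b\ge0$, the function $z=v-bg$ satisfies
$$
(-1)^p\lambda z^{(2p)}\ge-z\,m_N.\tag{13}
$$

We claim that there are no points $t_0<\dots<t_{2p}$ in $I$ with $z(t_i)\le0$ at all low indices and $z(t_i)>0$ at all high indices.

Suppose there are, and let $Z>0$ be the maximum of $z$ on $[t_0,t_{2p}]$. Removing the low points splits this interval into pieces, each containing exactly one high point. By moving one high point within its piece, we may assume that $z=Z$ there.

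Let $\ell=t_{2p}-t_0$, and multiply (4) by $(-1)^p$. Every term on the left is then nonpositive, and one of them is at most $-Z\ell^{-2p}$. By (13), the right side is at least $-Z(\ell+1/N)/(\lambda\ell)$. It follows that
$$
\lambda\le\ell^{2p-1}(\ell+1/N)\le\tfrac9{64}\lambda ,
$$
a contradiction. This proves the claim.

For (a), take $b=2\eta$. Then $z\le0$ at the low points, so $v\le2\eta g\le3\eta$ at some high point.

For (b), the claim shows that the indicator of $\{v/g>b\}$ has variation at most $2p$ for each $b\ge0$. Indeed, any $2p+2$ points at which it alternates would contain the forbidden pattern. Therefore
$$
\tilde v=g\int_0^{2M}\mathbf 1\{v/g>b\}\,db
$$
is continuous, has variation at most $CM$, and equals $v$ wherever $0\le v\le M$. ∎
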